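\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\title{Transient regime of the Zig-Zag Sampler\\ without diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Zig-Zag Sampler is a piecewise deterministic Markov process designed for Monte Carlo simulation. We consider its transient regime for targets proportional to $\exp(-U/\eps)$ as $\eps\to0$. Agrawal, Bierkens, Kamatani and Roberts argued formally that the limiting velocity solves a box-constrained quadratic program, and proved this for convex $C^3$ potentials with a diagonally dominant Hessian. We prove it without diagonal dominance. Two derivatives suffice, and positive definiteness of the Hessian is needed only in the coordinates in which the gradient vanishes, so some non-convex targets are covered as well. The uniform distance to the limit path is $O(\sqrt{\eps\log(1/\eps)})$. This order is attained whenever some coordinate of the limit path snaps, that is, moves at less than unit speed.

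We also find the leading constant in the computational cost. The number of jumps, multiplied by $\eps^{1/2}$, converges in $L^1$ to a deterministic integral along the limit path. Finally, for paths ending at a non-degenerate global minimiser, the sampler has a cutoff in total variation at the arrival time.
\end{abstract}

\section{Introduction}

Samplers built from piecewise deterministic Markov processes (PDMPs) move along straight lines and change velocity at random times. The Zig-Zag Sampler \cite{BFR} and the Bouncy Particle Sampler \cite{BPS} are the standard examples, and their scaling theory is surveyed in \cite{Survey}. This paper concerns the transient regime of the Zig-Zag Sampler. When it starts far from the mode of a concentrated target, we ask which path it follows, how many jumps it makes on the way, and when it reaches equilibrium.

Fluid limits, in the tradition of \cite{Kurtz70}, answer such questions by replacing the process with a deterministic flow. They were applied to Metropolis algorithms in \cite{CRR,FMMP}. For the Zig-Zag Sampler, \cite{ABR} obtained fluid limits in the large-sample regime of Bayesian inference. With the canonical switching rates, averaging the velocity determines the drift only where no partial derivative of the potential vanishes. Recent non-asymptotic work \cite{LuLuo} bounds the cost of samplers with velocity refreshment from above, but does not describe their paths.

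The closest work is that of Agrawal, Bierkens, Kamatani and Roberts \cite{ABKR}, whose setting and terminology we adopt. They observed that the sampler can be pinned to a surface $\{\partial_iU=0\}$ by rapid reversals, which they call \emph{snapping}. They derived formally that the limiting velocity solves a box-constrained quadratic program. Their Theorem~4.1 proves convergence, without a rate, for convex $C^3$ potentials satisfying
\begin{equation}\label{eq:DD}
\partial_i^2U(x)>\sum_{j\ne i}|\partial_i\partial_jU(x)|\qquad\text{whenever }\partial_iU(x)=0,
\end{equation}
and their Proposition~4.2 shows that a snapping coordinate then makes of order $\eps^{-1/2}$ jumps on average. Under \eqref{eq:DD} the limit path never leaves a surface that it has reached. Their examples show that in general it may cross such a surface, or leave several at once, and this case was left open.

Our approach does not follow the path from one surface to the next. With high probability, the sampler solves the differential inclusion $\dot x\in-\operatorname{Sign}\nabla U(x)$ up to a small error inside the sign, and we show that the inclusion is Lipschitz stable under such errors. The inclusion is known in optimisation as the sign gradient flow; see \cite{Cortes,LMHG} for existence, the descent identity and finite-time convergence. The stability argument adapts an idea from the theory of polyhedral Skorokhod maps and hysteresis operators \cite{DI,Krejci,KV}. To count jumps we use the occupation-measure method of \cite{Kurtz92}, which requires us to prove that the rapid reversals have a unique invariant law.

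We obtain the following results.
\begin{itemize}
\item[(i)] The Zig-Zag Sampler converges to a flow whose right derivative solves the quadratic program at every time. This holds for all the convex potentials of \cite{ABKR}, without \eqref{eq:DD}, and for non-convex examples such as Student and Rosenbrock potentials.
\item[(ii)] The uniform error is of order $\sqrt{\eps\log(1/\eps)}$, with a matching lower bound whenever snapping occurs.
\item[(iii)] The number of jumps of each coordinate obeys a law of large numbers on the scale $\eps^{-1/2}$. The local jump rate has a closed form when a single coordinate snaps.
\item[(iv)] If the flow reaches a non-degenerate global minimiser, the total variation distance to equilibrium drops from one to zero at the time of arrival.
\end{itemize}

Section~\ref{sec:pdmp} introduces the sampler and the process that describes snapping. Section~\ref{sec:fluid} states the results and gives examples, and Section~\ref{sec:discussion} discusses what remains open. The fluid limit is proved in Appendix~\ref{app:A}. The jump count and the cutoff are treated in Appendix~\ref{app:B}.

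\subsection{Setting for the fluid limit}

The dimension $N$ and the potential $U\in C^1(\R^N)$ are fixed. The target is
\[
\Pi^\eps(\dif x)\propto\exp(-\eps^{-1}U(x))\,\dif x .
\]
Integrability is needed only for the cutoff. The sampler starts from $(x^\eps,v^\eps)$, where $v^\eps\in\{-1,+1\}^N$ is arbitrary; random initial velocities are covered by conditioning. In all limit statements, $\eps\to0$ and $x^\eps\to x$. We write
\[
h_\eps=\sqrt{\eps\log(1/\eps)},\qquad r_\eps=|x^\eps-x|+h_\eps .
\]
The norms $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell^1$ norms, and matrices carry the operator norm. Index sets used as subscripts denote subvectors and submatrices. Positive constants $c,C$ may change from line to line and never depend on $\eps$.

\subsection{Problem setup}

Let $K(x)=\{k:\partial_kU(x)=0\}$ be the set of \emph{tangency coordinates} at $x$, let $J(x)$ be its complement, and put $H(x)=\nabla^2U(x)$. We call $x$ \emph{regular} if $U$ is $C^2$ near $x$ and
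\[
H_{KK}(x)\text{ is positive definite for }K=K(x).
\]
The last condition is void if $K(x)=\emptyset$. The set $\Reg$ of regular points is open, because $K(x')\subset K(x)$ for $x'$ near $x$. Our theorems hold for as long as the limit path stays in $\Reg$. The following condition guarantees that it does so throughout the transient regime, and is imposed only where stated.

\begin{assumption}\label{ass}
The potential tends to infinity as $|x|\to\infty$, it has exactly one critical point $x^*$, and every $x\ne x^*$ is regular.
\end{assumption}

This is weaker than Assumption~1.1 of \cite{ABKR}, which asks for three continuous derivatives and a positive definite Hessian at every $x\neq x^*$.

\section{Piecewise deterministic Markov processes}\label{sec:pdmp}

\subsection{The Zig-Zag Sampler and its extended generator}

Let $F_i$ reverse the sign of the $i$-th component of a vector. The sampler $(X^\eps_t,V^\eps_t)$ takes values in $\R^N\times\{-1,+1\}^N$ and has extended generator
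\[
\mathcal L^\eps f(x,v)=v^\top\nabla_xf(x,v)+\eps^{-1}\sum_{i=1}^N(v_i\partial_iU(x))_+\bigl(f(x,F_iv)-f(x,v)\bigr).
\]
If $\Pi^\eps$ can be normalised, its product $\pi^\eps$ with the uniform law on velocities is invariant \cite{BFR}.

We use the following construction. Put $\lambda^\eps_{i,t}=V^\eps_{i,t}\,\partial_iU(X^\eps_t)$, and let $\mathcal P_1,\dots,\mathcal P_N$ be independent Poisson random measures of unit intensity on $(0,\infty)^2$. Coordinate $i$ flips at time $t$ exactly when $\mathcal P_i$ has an atom $(t,a)$ with $\eps a<\lambda^\eps_{i,t-}$. There is no explosion, since the speed is $\sqrt N$. The number of flips of coordinate $i$ in $[0,t]$ is denoted by $N^\eps_{i,t}$. As in \cite[Section~2.3]{ABKR}, these counts are our measure of computational cost.

\subsection{The snapping process}

In \cite{ABKR} the fast part of $\mathcal L^\eps$ is its jump part, which is not ergodic. We instead magnify both time and the small components of the gradient by $\eps^{-1/2}$, so that transport and jumps have the same order. The following process then appears.

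Let $S$ be a non-empty finite set, $A$ a symmetric positive definite $S\times S$ matrix, and $u\in(-1,1)^S$. The \emph{snapping process} $(Y,\Theta)$ on $\R^S\times\{-1,+1\}^S$ is the PDMP with generator
\begin{equation}\label{eq:G}
\mathcal Gf(y,\theta)=(A(\theta-u))^\top\nabla_yf(y,\theta)+\sum_{i\in S}\ell_i(y,\theta)\bigl(f(y,F_i\theta)-f(y,\theta)\bigr),
\end{equation}
where $\ell_i(y,\theta)=(\theta_iy_i)_+$. It describes the gradient seen by a Zig-Zag Sampler whose Gaussian target, of precision $A$, travels with velocity $u$. The next result is proved in Appendix~\ref{app:snap}.

\begin{proposition}\label{prop:snap}
The snapping process has a unique invariant probability measure $\mu_{A,u}$. The rates $\Lambda_i(A,u):=\mu_{A,u}(\ell_i)$, $i\in S$, are positive and finite. If $S=\{i\}$ and $A=a>0$, then
\begin{equation}\label{eq:explicit}
\Lambda_i(a,u)=\sqrt{\frac{2a}{\pi}}\;\frac{1-u^2}{\sqrt{1-u}+\sqrt{1+u}} .
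\end{equation}
\end{proposition}

\begin{remark}
For $u=0$, ergodicity was proved in \cite{BRZ}. The reachability argument there uses the symmetry of the set of velocities under a change of sign, which is lost when $u\ne0$.
\end{remark}

\section{Fluid limit of the Zig-Zag Sampler}\label{sec:fluid}

\subsection{KKT condition and the limit flow}

Consider the differential inclusion
\begin{equation}\label{eq:DI}
\dot\psi_t\in\mathcal V(\psi_t),\qquad
\mathcal V(x)=\{v\in[-1,1]^N:\ v_j=-\sgn\partial_jU(x)\text{ for }j\in J(x)\}.
\end{equation}
A solution is a Lipschitz path satisfying \eqref{eq:DI} for almost every $t$. For $x\in\Reg$ define
\begin{equation}\label{eq:QP}
\bar v(x)=\arg\min\{\tfrac12v^\top H(x)v:\ v\in\mathcal V(x)\}.
\end{equation}
Only $v_K$ is free here, so the problem is strictly convex. It is the quadratic program of \cite[Section~4.2]{ABKR}. Its Karush--Kuhn--Tucker (KKT) condition reads
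\begin{equation}\label{eq:KKT}
k\in K(x),\quad (H(x)\bar v(x))_k\ne0\quad\Longrightarrow\quad\bar v_k(x)=-\sgn(H(x)\bar v(x))_k .
\end{equation}
The \emph{snapping coordinates} at $x$ are $S(x)=\{i:|\bar v_i(x)|<1\}$. For $S=S(x)$ we have
\begin{equation}\label{eq:S}
\nabla_SU(x)=0,\qquad (H(x)\bar v(x))_S=0 .
\end{equation}
The following proposition is proved in Appendix~\ref{app:flow}.

\begin{proposition}\label{prop:flow}
Let $x\in\Reg$. Solutions of \eqref{eq:DI} starting from $x$ exist on $[0,\infty)$. They all have the same exit time $\zeta(x)\in(0,\infty]$ from $\Reg$, and they agree on $[0,\zeta(x))$. Their common value $\phi_t(x)$ satisfies
\[
\lim_{s\downarrow0}\frac{\phi_{t+s}(x)-\phi_t(x)}{s}=\bar v(\phi_t(x))\qquad\text{for every }t\in[0,\zeta(x)),
\]
and $t\mapsto\bar v(\phi_t(x))$ is right-continuous.
\end{proposition}

\begin{remark}
For a positive definite quadratic potential, \eqref{eq:DI} is the subgradient flow of $|Hx|_1$ in the inner product given by $H$, and the proposition follows from classical theory \cite{Brezis}. In the general case we make no transversality assumption, and $K(\phi_t(x))$ is allowed to change infinitely often.
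\end{remark}

\subsection{Rate of convergence}

Our main result concerns the uniform error
\[
D^\eps_T=\sup_{0\le t\le T}|X^\eps_t-\phi_t(x)| .
\]
The theorem and its corollary are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $x\in\Reg$ and $0<T<\zeta(x)$.
\begin{enumerate}
\item[(i)] There is a constant $C=C(U,x,T)$ such that, for all $\eps,h>0$ and all initial states $(x^\eps,v^\eps)$,
\[
\P\Bigl(D^\eps_T>C\,(|x^\eps-x|+h)\Bigr)\le\frac{NT}{h}\exp\Bigl(-\frac{h^2}{\eps}\Bigr).
\]
In particular, $\P(D^\eps_T\le Cr_\eps)\to1$.
\item[(ii)] If $S(\phi_t(x))\ne\emptyset$ for some $t\in[0,T)$, then $\P(D^\eps_T>c\,h_\eps)\to1$ for some $c>0$.
\end{enumerate}
\end{theorem}

For $\gamma>0$, let $\tau(x;\gamma)=\inf\{t:U(\phi_t(x))\le U(x^*)+\gamma\}$. The next statement extends \cite[Theorem~4.1]{ABKR}.

\begin{corollary}\label{cor:convex}
Let Assumption~\ref{ass} hold and let $U(x)>U(x^*)+\gamma$. Then $\tau(x;\gamma)<\zeta(x)$ and, with probability tending to one,
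\[
\sup_{0\le t\le\tau(x;\gamma)}|X^\eps_t-\phi_t(x)|\le C\Bigl(|x^\eps-x|+\sqrt{\eps\log(1/\eps)}\Bigr).
\]
If $x^*$ is also regular, then $\zeta(x)=\infty$ and $\phi_t(x)$ reaches $x^*$ in finite time.
\end{corollary}

\subsection{Computational cost}

For $x\in\Reg$ and $S=S(x)$, put
\[
\bar\Lambda_i(x)=\Lambda_i\bigl(H_{SS}(x),\bar v_S(x)\bigr)\quad(i\in S),\qquad \bar\Lambda_i(x)=0\quad(i\notin S).
\]
See Appendix~\ref{app:count} for the proof of the following law of large numbers.

\begin{theorem}\label{thm:count}
Let $x\in\Reg$ and $0<T<\zeta(x)$. For each $i$,
\[
\eps^{1/2}N^\eps_{i,T}\longrightarrow\int_0^T\bar\Lambda_i(\phi_t(x))\,\dif t\qquad\text{in }L^1 .
\]
The limit is finite. It is positive if and only if $i\in S(\phi_t(x))$ for some $t\in[0,T)$.
\end{theorem}

\subsection{The end of the transient regime}

Let $d^\eps(t)\in[0,1]$ be the total variation distance between the law of $(X^\eps_t,V^\eps_t)$ and $\pi^\eps$. The next theorem is proved in Appendix~\ref{app:cutoff}.

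\begin{theorem}\label{thm:cutoff}
Suppose that $U$ tends to infinity, that $e^{-U}$ is integrable, and that $U$ has a unique global minimiser $x^*$, which is regular. Let $x\in\Reg\setminus\{x^*\}$, and suppose that $\phi_t(x)$ first reaches $x^*$ at a finite time $T^*$. If $w_\eps\to0$ and $w_\eps/r_\eps\to\infty$, then
\[
d^\eps(T^*-w_\eps)\longrightarrow1,\qquad d^\eps(T^*+w_\eps)\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
Under Assumption~\ref{ass}, finiteness of $T^*$ follows from Corollary~\ref{cor:convex}. Jump counts are monotone in time, and the limit in Theorem~\ref{thm:count} is continuous in $T$. Hence the number of jumps made up to the mixing time is
\[
\eps^{-1/2}\Bigl(\sum_{i=1}^N\int_0^{T^*}\bar\Lambda_i(\phi_t(x))\,\dif t+o_p(1)\Bigr).
\]
\end{remark}

\subsection{Non-diagonal-dominant and non-convex scenarios}

\paragraph{A Gaussian target.}
Take $U(x)=x^\top Hx/2$ with the matrix
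\[
H=\begin{pmatrix}0.4&0.5\\0.5&1\end{pmatrix}
\]
used as an illustration in \cite[Section~4.4]{ABKR}. It violates \eqref{eq:DD}. From $x=(-4,5)$ the flow has velocity $(-1,-1)$ on $[0,1)$, then $(1,-1)$ on $[1,4)$, and $(1,-1/2)$ on $[4,6)$. Thus the cutoff occurs at $T^*=6$. Only the last segment involves snapping, with $a=1$ and $u=-1/2$. By \eqref{eq:explicit}, the number of jumps up to the mixing time is asymptotic to
\[
\frac{3(\sqrt3-1)}{2\sqrt\pi}\,\eps^{-1/2}.
\]

\paragraph{Student targets.}
Let $U=g\circ U_0$, where $g$ and $U_0$ are $C^2$, $g'>0$, and $\nabla^2U_0$ is positive definite. The two potentials have the same tangency coordinates, and the rows of $\nabla^2U$ indexed by $K(x)$ are those of $g'(U_0)\nabla^2U_0$. Hence $\Reg=\R^N$, and the flow and its snapping coordinates are those of $U_0$. This covers all multivariate Student potentials. In particular, snapping can occur without convexity, which qualifies Remark~4.2 of \cite{ABKR}.

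\paragraph{A Rosenbrock target.}
For $U(x)=\frac12x_1^2+\frac12(x_2-x_1^2)^2$ we have $\partial_1U=x_1(1-2(x_2-x_1^2))$. Computing the Hessian shows that the complement of $\Reg$ is the half-line $\{0\}\times[1/2,\infty)$. Suppose that a path from $\Reg$ first reached it at time $\zeta$. Since $\partial_2U>0$ there, at time $\zeta-s$ with $s>0$ small we would have $x_2\ge1/2+s$ and $0<|x_1|\le s$. Then $x_2-x_1^2>1/2$, so $|x_1|$ would be increasing, a contradiction. Thus $\zeta(x)=\infty$ for every $x$ off the half-line.

\begin{remark}
Regularity cannot simply be omitted. Let $U(x)=x_2-x_1^2/2$ near the origin and start the sampler there. The first coordinate keeps its initial velocity, so a uniformly distributed initial velocity gives a random limit.
\end{remark}

\section{Discussion}\label{sec:discussion}

The description of the Zig-Zag Sampler by a quadratic program, proposed in \cite{ABKR}, is valid for as long as the Hessian is positive definite on the tangency coordinates. The same program determines the leading cost. A coordinate whose optimal velocity is $\pm1$ contributes nothing on the scale $\eps^{-1/2}$, while the other coordinates jump at the stationary rates of the snapping process.

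Several questions remain. The dimension is fixed throughout, and our stability constant grows rapidly with the number of tangency coordinates and with the condition number. We have not shown that the cutoff window in Theorem~\ref{thm:cutoff} is optimal. Finally, the results stop at the first irregular point of the path, and it would be useful to know when a deterministic limit continues beyond it.

\appendix

\section{Proof of the fluid limit}\label{app:A}

For $h\ge0$, call a Lipschitz path $\psi$ an \emph{$h$-solution} if, for almost every $t$ and every $i$,
\[
|\dot\psi_{i,t}|\le1,\qquad\text{and}\qquad\dot\psi_{i,t}=-\sgn\partial_iU(\psi_t)\ \text{ whenever }|\partial_iU(\psi_t)|>h .
\]
The $0$-solutions are the solutions of \eqref{eq:DI}. The proof has two steps:
\begin{enumerate}
\item[(i)] an $h$-solution stays within a multiple of $h$ plus its initial error from the flow;
\item[(ii)] with high probability, the sampler is an $O(h)$-solution after time $2h$.
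\end{enumerate}

Two $h$-solutions $\psi,\tilde\psi$ satisfy, almost everywhere and with $\Delta_i=\partial_iU(\psi_t)-\partial_iU(\tilde\psi_t)$,
\begin{equation}\label{eq:mono}
|\Delta_i|>2h\quad\Longrightarrow\quad\Delta_i\,\frac{\dif}{\dif t}(\psi_{i,t}-\tilde\psi_{i,t})\le0 .
\end{equation}
Indeed, if $\Delta_i>2h$, then $\partial_iU(\psi_t)>h$ or $\partial_iU(\tilde\psi_t)<-h$. So $\psi_i$ has velocity $-1$ or $\tilde\psi_i$ has velocity $+1$. The case $\Delta_i<-2h$ is symmetric.

To exploit \eqref{eq:mono}, we need a Lyapunov function that does not depend on coordinate $i$ where $\Delta_i$ is small. Norms with this property are the key tool in \cite{DI}, and the use of a maximum over projections goes back to work on polyhedral hysteresis operators; see \cite{Krejci}. We prove the version needed here.

\begin{lemma}\label{lem:norm}
Let $A$ be a symmetric positive definite $k\times k$ matrix. There are $\delta,C>0$ with the following property. Let $\rho\ge0$, and let $z:[a,b]\to\R^k$ be a Lipschitz path such that, for almost every $t$ and every $j$,
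\[
|(Az_t)_j|>\delta|z_t|+\rho\quad\Longrightarrow\quad(Az_t)_j\,\dot z_{j,t}\le0 .
\]
Then $\sup_{a\le t\le b}|z_t|\le C(|z_a|+\rho)$.
\end{lemma}

\begin{proof}
Let $m$ and $M$ be the smallest and largest eigenvalues of $A$. Equip $\R^k$ with the inner product $z^\top Aw$ and its norm $|\cdot|_A$. For $I\subset\{1,\dots,k\}$, let $P_I$ be the orthogonal projection, in this inner product, with kernel $\operatorname{span}\{e_i:i\in I\}$. Put
\[
\beta_n=\frac12\Bigl(\frac{m}{8M}\Bigr)^{k-n}\quad(0\le n\le k),\qquad
\delta=\frac12\sqrt{mM\beta_0},\qquad
W(z)=\max_I\frac{|P_Iz|_A^2}{1-\beta_{|I|}} .
\]
Then $m|z|^2\le|z|_A^2\le W(z)\le2M|z|^2$.

Fix $z\ne0$ and write $W=W(z)$. Let $I$ attain the maximum, and set $n=|I|$ and $g=AP_Iz$. The gradient of $|P_I\,\cdot|_A^2$ at $z$ is $2g$, and $g_j=0$ for $j\in I$. Now let $j\notin I$. By Pythagoras' theorem, $|z-P_Iz|_A^2\le W-(1-\beta_n)W=\beta_nW$, so
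\[
|(Az)_j-g_j|\le|e_j|_A\,|z-P_Iz|_A\le\sqrt{M\beta_nW}.
\]
On the other hand, $P_I-P_{I\cup\{j\}}$ is the orthogonal projection onto the line spanned by $P_Ie_j$. Hence
\[
\frac{g_j^2}{|P_Ie_j|_A^2}=|P_Iz|_A^2-|P_{I\cup\{j\}}z|_A^2\ge(\beta_{n+1}-\beta_n)W\ge\frac{7M}{m}\beta_nW .
\]
The $j$-th component of $P_Ie_j$ equals one, so $|P_Ie_j|_A^2\ge m$ and $|g_j|\ge2\sqrt{M\beta_nW}$. We conclude that, for $j\notin I$, the numbers $(Az)_j$ and $g_j$ have the same sign, and
\[
|(Az)_j|\ge\sqrt{M\beta_nW}\ge2\delta|z| .
\]

At almost every $t$, the derivative of the Lipschitz function $W(z_t)$ equals that of any term attaining the maximum, namely $2g^\top\dot z_t/(1-\beta_n)$. If $W(z_t)>2M\rho^2/\delta^2$, then $\delta|z_t|>\rho$, and the hypothesis gives $g_j\dot z_{j,t}\le0$ for all $j$. Therefore $W(z_t)\le\max\{W(z_a),2M\rho^2/\delta^2\}$ on $[a,b]$.
\end{proof}

\begin{lemma}\label{lem:local}
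For $p\in\Reg$ there are a ball $B\subset\Reg$ centred at $p$ and constants $h_0,C>0$ such that, for $0\le h\le h_0$, any two $h$-solutions $\psi,\tilde\psi:[a,b]\to B$ satisfy
\[
\sup_{a\le t\le b}|\psi_t-\tilde\psi_t|\le C(|\psi_a-\tilde\psi_a|+h).
\]
\end{lemma}

\begin{proof}
Write $K=K(p)$, $J=J(p)$ and $z=\psi-\tilde\psi$. Choose $B$ and $h_0$ so that $|\partial_jU|>h_0$ on $B$ for $j\in J$. Then $z_J$ is constant, which settles the case $K=\emptyset$.

Otherwise, let $A=H_{KK}(p)$ and take $\delta$ from Lemma~\ref{lem:norm}. Shrink $B$ so that $|H_{KK}-A|\le\delta$ and $|H|\le L$ on $B$, for some $L<\infty$. Integrating the Hessian along the segment from $\tilde\psi_t$ to $\psi_t$ gives
\[
|\Delta_k-(Az_K)_k|\le\delta|z_K|+L|z_J|\qquad(k\in K).
\]
By \eqref{eq:mono}, Lemma~\ref{lem:norm} applies to $z_K$ with $\rho=2h+L|z_J|$.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $\phi:[0,T]\to\Reg$ solve \eqref{eq:DI}. There is a constant $C$ such that, for all $s\in[0,T]$ and $h\ge0$, every $h$-solution $\psi$ on $[s,T]$ satisfies
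\[
\sup_{s\le t\le T}|\psi_t-\phi_t|\le C(|\psi_s-\phi_s|+h).
\]
\end{proposition}

\begin{proof}
By compactness, there are $r>0$ and a partition of $[0,T]$ into $n$ closed intervals such that the closed $r$-neighbourhood of the image of each interval lies in a ball given by Lemma~\ref{lem:local}. Let $h_0$ and $C_1$ be constants valid for all these balls, and put $q_t=|\psi_t-\phi_t|+h$.

Suppose that $(1+C_1)^nq_s<\min\{r,h_0\}$. Until $|\psi-\phi|$ reaches $r$, the function $q$ grows by a factor of at most $1+C_1$ on each interval. Hence $|\psi-\phi|$ never reaches $r$, and $q_t\le(1+C_1)^nq_s$ throughout. In the remaining case $q_s$ is bounded below by a positive constant, and the trivial bound $q_t\le q_s+2\sqrt NT$ suffices.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flow}}\label{app:flow}

The map $\mathcal V$ is bounded and upper semicontinuous, with non-empty compact convex values. An inclusion with these properties has a solution on $[0,\infty)$ from every initial point \cite[Section~2.1]{AC}. Take one solution from $x$ and let $\zeta(x)$ be its exit time from $\Reg$. By Proposition~\ref{prop:stable} with $h=0$, every other solution agrees with it before $\zeta(x)$, and by continuity it has the same exit time. Uniqueness gives the flow property, so it suffices to prove the other claims at $t=0$. Write $v=\bar v(x)$, $H=H(x)$, $K=K(x)$, $\phi_t=\phi_t(x)$, and
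\[
\omega(s)=\sqrt N\sup\{|H(x')-H|:\ |x'-x|\le\sqrt Ns\},
\]
which tends to zero with $s$.

\emph{Right derivative.} For small $s$, $0\le t\le s$ and $k\in K$, we have $|\partial_kU(x+tv)-t(Hv)_k|\le s\,\omega(s)$. So if $|\partial_kU(x+tv)|>s\,\omega(s)$, then $(Hv)_k$ is non-zero and has the same sign, and \eqref{eq:KKT} gives $v_k=-\sgn\partial_kU(x+tv)$. The partial derivatives outside $K$ keep their signs. Thus $t\mapsto x+tv$ is an $s\,\omega(s)$-solution on $[0,s]$, and Lemma~\ref{lem:local} yields
\[
|\phi_s-x-sv|\le Cs\,\omega(s)=o(s).
\]

\emph{Right-continuity.} Let $I=\{k\in K:(Hv)_k=0\}$. For $k\in K\setminus I$ we now know that $\partial_kU(\phi_t)=t(Hv)_k+o(t)$. By \eqref{eq:KKT}, if $\eta$ is small, then $\bar v_j(\phi_t)=v_j$ for all $j\notin I$ and $t\le2\eta$. We may assume $I\ne\emptyset$. Fix $0<s\le\eta$ and put
\[
z_t=\phi_{t+s}-\phi_t-sv\qquad(0\le t\le\eta).
\]
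The components of $z$ outside $I$ vanish, and $(Hv)_I=0$. Hence, for $k\in I$,
\[
|\partial_kU(\phi_{t+s})-\partial_kU(\phi_t)-(H_{II}z_{I,t})_k|\le s\,\omega(2\eta).
\]
By \eqref{eq:mono} with $h=0$ and Lemma~\ref{lem:norm}, we get $|z_t|\le C(|z_0|+s\,\omega(2\eta))$, where $C$ depends only on $H_{II}$. Dividing by $s$ and letting $s\downarrow0$ gives $|\bar v(\phi_t)-v|\le C\omega(2\eta)$ for $t\le\eta$. \qed

\medskip
We record a consequence of right-continuity and \eqref{eq:S}. If $i\in S(\phi_{t_0})$, then there are $b,\eta>0$ such that
\begin{equation}\label{eq:persist}
|\bar v_i(\phi_t)|\le1-b\quad\text{and}\quad\partial_iU(\phi_t)=0\qquad(t_0\le t\le t_0+\eta).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Localisation.} Fix $T'\in(T,\zeta(x))$. Choose $r_0>0$ and $\chi\in C_c^\infty(\Reg)$ with $\chi=1$ on the $2r_0$-neighbourhood of $\{\phi_t:t\le T'\}$. The potential $\chi U\in C_c^2(\R^N)$ has the same flow on $[0,T']$. Construct the samplers for $U$ and $\chi U$ from the same Poisson measures. They coincide on $[0,T]$ if either of them satisfies $D^\eps_T\le r_0$.

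Consequently, part (ii) for $\chi U$ implies part (ii) for $U$. The same is true of part (i) when $C(|x^\eps-x|+h)\le r_0$. In the opposite case, part (i) follows from $D^\eps_T\le|x^\eps-x|+2\sqrt NT$ after enlarging $C$. We may therefore assume that
\begin{equation}\label{eq:loc}
U\in C^2(\R^N),\qquad|\nabla U|\le L,\qquad\sqrt N\,|H|\le L
\end{equation}
for some $L>0$. In particular, $t\mapsto\nabla U(X^\eps_t)$ is $L$-Lipschitz.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We may assume $2h<T$, since otherwise $D_T^\eps\le|x^\eps-x|+4\sqrt Nh$. Let $E_h$ be the event that each $\mathcal P_i$ has an atom in each of the rectangles
\[
(kh,(k+1)h)\times(0,h/\eps),\qquad0\le k<\lfloor T/h\rfloor .
\]
Then $\P(E_h^c)\le NTh^{-1}e^{-h^2/\eps}$. We claim that, on $E_h$,
\begin{equation}\label{eq:overshoot}
\lambda^\eps_{i,t}\le(1+2L)h\qquad(2h\le t\le T,\ 1\le i\le N).
\end{equation}
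Suppose that this fails for some $i$ and $t$. On $[t-2h,t]$, the function $\partial_iU(X^\eps)$ then has constant sign and modulus greater than $h$. A flip of coordinate $i$ in this interval would make $\lambda^\eps_i$ negative, and it would remain negative up to time $t$. So there is no such flip, and $\lambda^\eps_i>h$ on the whole interval. But the interval contains the base of one of the rectangles, and an atom in that rectangle forces a flip. This contradiction proves the claim.

By \eqref{eq:overshoot}, $X^\eps$ is a $(1+2L)h$-solution on $[2h,T]$. Also, $|X^\eps_t-\phi_t|\le|x^\eps-x|+4\sqrt Nh$ for $t\le2h$. Proposition~\ref{prop:stable} with $s=2h$ gives the stated inequality. For $h=h_\eps$ its right-hand side is $NT\eps/h_\eps$, which tends to zero.

(ii) Take $i,t_0,b,\eta$ as in \eqref{eq:persist}, with $t_0+\eta\le T$. Put $c^2=b/(12L)$, $\rho=ch_\eps$ and $s=3\rho/b$. Suppose that $D^\eps_T\le\rho$. Then $|\lambda^\eps_i|\le L\rho$ on $[t_0,t_0+\eta]$. Moreover, coordinate $i$ flips in every open subinterval of length $s$, since otherwise $X^\eps_i-\phi_i$ would change there by at least $bs=3\rho$. Thus $\mathcal P_i$ has an atom in each of $\lfloor\eta/s\rfloor$ fixed disjoint rectangles of width $s$ and height $L\rho/\eps$. Each has area $\frac14\log(1/\eps)$, so
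\[
\P(D^\eps_T\le\rho)\le(1-\eps^{1/4})^{\lfloor\eta/s\rfloor}.
\]
This tends to zero because $\eps^{1/4}/h_\eps\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
Every solution of \eqref{eq:DI} satisfies $\frac{\dif}{\dif t}U(\psi_t)=-|\nabla U(\psi_t)|_1$ almost everywhere. The gradient is bounded away from zero on the compact set $\{U(x^*)+\gamma\le U\le U(x)\}\subset\Reg$. Hence the level $U(x^*)+\gamma$ is reached in finite time without leaving $\Reg$, and Theorem~\ref{thm:main} applies with $T=\tau(x;\gamma)$.

If $x^*$ is regular, then $\Reg=\R^N$, and $\phi_t\to x^*$ because $\gamma$ can be taken arbitrarily small. Near $x^*$, both $|\nabla U(x')|_1$ and $(U(x')-U(x^*))^{1/2}$ are comparable to $|x'-x^*|$. Therefore
\begin{equation}\label{eq:finite}
\frac{\dif}{\dif t}\bigl(U(\phi_t)-U(x^*)\bigr)^{1/2}\le-c
\end{equation}
for almost every $t$ at which $\phi_t\ne x^*$ is near $x^*$. So $x^*$ is reached in finite time.
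\end{proof}

\section{Analysis of the jumps}\label{app:B}

Fix $S$, $A$ and $u$ as in \eqref{eq:G}. Write $\|y\|=(y^\top A^{-1}y)^{1/2}$, and let $Q_s$ be the transition kernel of the snapping process. An adapted process $(Y,\Theta)$ on $[0,T]$ is a \emph{perturbed snapping process} if $Y$ is Lipschitz with
\[
\dot Y_s=A(\Theta_s-u)+\Psi_s,\qquad|\dot Y_s|\le L,
\]
and the components of $\Theta$ flip one at a time, with intensities $\ell_i(Y_s,\Theta_{s-})$. Its occupation measure and its error are
\[
\nu=\frac1T\int_0^T\delta_{(Y_s,\Theta_s)}\,\dif s,\qquad
\alpha=\frac1T\,\E\Bigl[|Y_0|+\int_0^T|\Psi_s|\,\dif s\Bigr].
\]
The first bound below is a variant of the estimate in the proof of \cite[Proposition~A.2]{ABKR}.

\begin{lemma}\label{lem:apriori}
There is a constant $C=C(A,u)$ such that, for $i\in S$ and $R>0$,
\[
\E[\nu(\ell_i^2)]\le L+\alpha,\qquad
\E[\nu(\|y\|>R)]\le C\Bigl(\alpha+\frac{\sqrt{L+\alpha}}{R}\Bigr).
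\]
\end{lemma}

\begin{proof}
Along the process, $\ell_i$ is $L$-Lipschitz between flips of coordinate $i$, and each such flip resets it to zero. The sum of its values just before these flips is therefore at most $|Y_0|+LT$. The expectation of this sum is $T\,\E[\nu(\ell_i^2)]$, which proves the first bound.

Next, $y^\top\theta=2\sum_i\ell_i-|y|_1$ and $\max_i|u_i|<1$. Hence
\begin{equation}\label{eq:drift}
y^\top(\theta-u)\le-c\|y\|+2\sum_i\ell_i(y,\theta).
\end{equation}
It follows that, almost everywhere,
\[
\frac{\dif}{\dif s}(\|Y_s\|-R)_+\le-c\,\mathbf 1_{\{\|Y_s\|>R\}}+\frac2R\sum_i\ell_i(Y_s,\Theta_s)+\|\Psi_s\| .
\]
Integrate over $[0,T]$, take expectations, and use the first bound with the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:snap}}\label{app:snap}

As in \cite{BRZ}, smoothing of the transition kernel comes from flipping every coordinate.

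\begin{lemma}\label{lem:equi}
From any state $\xi$, the snapping process almost surely flips every coordinate. For each $\kappa>0$, there are $s>0$ and a neighbourhood $O$ of $\xi$ such that
\[
\|Q_t(\xi',\cdot)-Q_t(\xi,\cdot)\|_{\TV}\le\kappa\qquad(\xi'\in O,\ t\ge s).
\]
\end{lemma}

\begin{proof}
If coordinate $i$ never flips, then $(A^{-1}Y)_i$ has constant non-zero velocity, so $\nu(\|y\|>R)\to1$ as $T\to\infty$. By Lemma~\ref{lem:apriori} and Fatou's lemma, this event has probability at most $C/R$ for every $R$. This proves the first claim.

Write $\xi=(y,\theta)$, and choose $s$ so that all coordinates have flipped by time $s$ with probability greater than $1-\kappa$. For a word $\mathbf i=(i_1,\dots,i_n)$, let $p_{\mathbf i}(y,\mathbf t)$ be the density of making exactly these flips in $[0,s]$, at times $\mathbf t=(t_1,\dots,t_n)$. It is the product of the rates at the flips and the exponential of minus the integrated total rate. So it is jointly continuous in $y$ and in $\mathbf t$ on the simplex $0<t_1<\dots<t_n<s$. Extend it by zero outside the simplex.

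The final velocity does not depend on $y$ or $\mathbf t$. The final position has the form $y+B_{\mathbf i}\mathbf t+b_{\mathbf i}$, where the $k$-th column of $B_{\mathbf i}$ is $\pm2Ae_{i_k}$. If $\mathbf i$ contains every coordinate, then $B_{\mathbf i}$ has a right inverse $B_{\mathbf i}^+$. Starting from $\xi'=(y',\theta)$, the times $\mathbf t-B_{\mathbf i}^+(y'-y)$ lead to the same final state. Summing over such words,
\[
1-\|Q_s(\xi',\cdot)-Q_s(\xi,\cdot)\|_{\TV}\ge\sum_{\mathbf i}\int\min\bigl\{p_{\mathbf i}(y,\mathbf t),\ p_{\mathbf i}(y',\mathbf t-B_{\mathbf i}^+(y'-y))\bigr\}\,\dif\mathbf t .
\]
By Fatou's lemma, the lower limit of the right-hand side as $y'\to y$ exceeds $1-\kappa$. The bound extends to $t\ge s$ because Markov kernels contract total variation.
\end{proof}

\begin{lemma}\label{lem:unique}
The snapping process has at most one invariant probability measure. Any probability measure $\mu$ with $\mu(\mathcal Gf)=0$ for all $f\in C_c^1$ is invariant.
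\end{lemma}

\begin{proof}
\emph{Supports.} Let $\Sigma$ be the support of an invariant probability measure and let $(y,\theta)\in\Sigma$. Then
\begin{enumerate}
\item[(a)] $(y+tA(\theta-u),\theta)\in\Sigma$ for all $t\ge0$;
\item[(b)] $(y,F_i\theta)\in\Sigma$ if $\theta_iy_i>0$.
\end{enumerate}
Indeed, in both cases any neighbourhood of the new state is reached at a suitable fixed time, with positive probability, from all states near $(y,\theta)$.

Choose $(y,\theta)\in\Sigma$ with $\|y\|$ minimal. By (b) we may assume that all $\ell_i(y,\theta)$ vanish. If $y\ne0$, then \eqref{eq:drift} shows that a short free flight decreases $\|y\|$, contradicting (a). So $\Sigma$ contains a state $(0,\theta)$. Applying (a), then (b), and letting $t\downarrow0$, we also obtain
\begin{equation}\label{eq:flip0}
(0,\theta)\in\Sigma,\quad\theta_i(A(\theta-u))_i>0\quad\Longrightarrow\quad(0,F_i\theta)\in\Sigma .
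\end{equation}

\emph{Any two supports meet.} Given two such supports, choose $(0,\theta)\in\Sigma$ and $(0,\theta')\in\Sigma'$ so that $I=\{i:\theta_i\ne\theta_i'\}$ is as small as possible. If $I\neq\emptyset$, then
\[
0<(\theta-\theta')^\top A(\theta-\theta')=2\sum_{i\in I}\Bigl(\theta_i(A(\theta-u))_i+\theta_i'(A(\theta'-u))_i\Bigr).
\]
(Sign arguments of this type are familiar from linear complementarity problems \cite{SW}.) For some $i\in I$, therefore, \eqref{eq:flip0} applies to $\theta$ or to $\theta'$, and the flip makes $I$ smaller. Hence $I=\emptyset$, and $\Sigma\cap\Sigma'$ contains a state $\xi$.

\emph{Uniqueness.} Suppose that there are two distinct invariant probability measures. The normalised positive and negative parts $\mu,\mu'$ of their difference are invariant and mutually singular. Take $B$ with $\mu(B)=1$ and $\mu'(B)=0$. Take $\xi$ in both supports, and take $s,O$ from Lemma~\ref{lem:equi} with $\kappa=1/4$. By invariance, $Q_s(\cdot,B)$ equals one $\mu$-almost everywhere and zero $\mu'$-almost everywhere. It therefore takes both values on $O$, contradicting Lemma~\ref{lem:equi}.

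\emph{Invariance.} The second claim is an instance of Echeverr\'ia's criterion \cite[Theorem~4.9.17]{EK}, and here it has a direct proof. Let $\mathcal J$ be the jump part of $\mathcal G$, and put $\mathcal T_tf(y,\theta)=f(y+tA(\theta-u),\theta)$. For $f\in C_c^1$, the identity
\[
m_t(f)=\mu(\mathcal T_tf)+\int_0^tm_s(\mathcal J\mathcal T_{t-s}f)\,\dif s
\]
holds for $m_t=\mu Q_t$ by Dynkin's formula. It holds for $m_t=\mu$ by differentiating $s\mapsto\mu(\mathcal T_{t-s}f)$ and using the hypothesis. By approximation it extends to $f\in C_c$. Subtract the two identities and iterate $n$ times. All functions that arise are continuous and supported in one compact set, depending only on $f$ and $t$, on which the rates are bounded. Thus
\[
|\mu Q_t(f)-\mu(f)|\le2\sup|f|\,\frac{(Ct)^n}{n!}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:average}
An invariant probability measure $\mu=\mu_{A,u}$ exists, and $\mu(\ell_i^2)<\infty$. Consider perturbed snapping processes with the same $A,u,L$, with horizons $T_n\to\infty$ and errors $\alpha_n\to0$. Their numbers of flips $N_i^n$ satisfy $N_i^n/T_n\to\mu(\ell_i)$ in $L^1$.
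\end{lemma}

\begin{proof}
By Lemma~\ref{lem:apriori}, the measures $\E[\nu_n]$ are tight. Hence so are the laws of the random probability measures $\nu_n$. For $f\in C_c^1$,
\[
f(Y_{T_n},\Theta_{T_n})-f(Y_0,\Theta_0)=T_n\,\nu_n(\mathcal Gf)+\int_0^{T_n}\Psi_s^\top\nabla_yf(Y_s,\Theta_s)\,\dif s+M_n .
\]
The martingale term satisfies $\E[M_n^2]\le CT_n$, because the rates are bounded on compact sets. So $\nu_n(\mathcal Gf)\to0$ in $L^1$.

Since $\mathcal Gf\in C_c$, any subsequential limit in law $\nu_\infty$ satisfies $\nu_\infty(\mathcal Gf)=0$ almost surely. Approximating from a countable family, we see that this holds almost surely for all $f\in C_c^1$ at once. By Lemma~\ref{lem:unique}, $\nu_\infty$ is almost surely the unique invariant law. Applied to the unperturbed process from a fixed state, this proves that $\mu$ exists. In general it shows that $\nu_n\to\mu$ weakly, in probability.

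For each $R$ we get $\nu_n(\ell_i\wedge R)\to\mu(\ell_i\wedge R)$ in $L^1$. Lemma~\ref{lem:apriori} gives $\mu(\ell_i^2)\le L$ and $\E[\nu_n((\ell_i-R)_+)]\le(L+\alpha_n)/R$. Hence $\nu_n(\ell_i)\to\mu(\ell_i)$ in $L^1$. Finally, the compensator of $N_i^n$ is $T_n\nu_n(\ell_i)$, so
\[
\E\bigl[(N_i^n/T_n-\nu_n(\ell_i))^2\bigr]=\E[\nu_n(\ell_i)]/T_n\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:snap}]
Existence, uniqueness and finiteness have been proved. If $\mu(\ell_i)=0$, the stationary process would never flip coordinate $i$, contrary to Lemma~\ref{lem:equi}. In dimension one, put
\[
g(y)=g_0\exp\Bigl(-\frac{y^2}{2a(1-u\sgn y)}\Bigr),\qquad p(y,\theta)=\frac{g(y)}{a|\theta-u|}.
\]
For $f\in C_c^1$ and $f_0=f(\cdot,1)-f(\cdot,-1)$, we have $\sum_\theta\int p\,\mathcal Gf\,\dif y=\int(gf_0'+g'f_0)\,\dif y=0$. Thus $p$ is the invariant density when $g_0$ is chosen so that its mass
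\[
\frac{2g_0}{a(1-u^2)}\sqrt{\frac{\pi a}{2}}\,\bigl(\sqrt{1-u}+\sqrt{1+u}\bigr)
\]
equals one. Since $\mu(\ell_i)=\int|g'|\,\dif y=2g_0$, this gives \eqref{eq:explicit}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}\label{app:count}

We use the localisation of Appendix~\ref{app:main}. By Theorem~\ref{thm:main}(i) with a small fixed $h$, the two samplers coincide on $[0,T]$ outside an event of probability at most $Ce^{-c/\eps}$. Both jump counts are dominated by Poisson variables of mean $C/\eps$. By the Cauchy--Schwarz inequality, their difference tends to zero in $L^1$. So we may assume \eqref{eq:loc}.

Let $\eta=\eta_\eps\to0$ satisfy $\eta/r_\eps\to\infty$, and put
\[
G^\eps_i(t)=\frac{\eps^{1/2}}{\eta}\bigl(N^\eps_{i,t+\eta}-N^\eps_{i,t}\bigr).
\]

\emph{Step 1: uniform bounds.} Apply Theorem~\ref{thm:main}(i) and \eqref{eq:overshoot} on $[0,T']$ with $h=h_\eps$. For small $\eps$ the exceptional event has probability at most $NT'h_\eps$, so
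\begin{equation}\label{eq:means}
\E[D^\eps_{T'}]\le Cr_\eps,\qquad\E[(\lambda^\eps_{i,t})_+]\le Ch_\eps\quad(2h_\eps\le t\le T').
\end{equation}
The resetting argument of Lemma~\ref{lem:apriori} gives
\begin{equation}\label{eq:second}
\E\int_t^{t+s}(\lambda^\eps_{i,t'})_+^2\,\dif t'\le\eps\bigl(\E[(\lambda^\eps_{i,t})_+]+Ls\bigr).
\end{equation}
For $s=\eta$ and $t\in[\eta,T]$ the right-hand side is at most $C\eps\eta$. For $t=0$ and $s=2\eta$ it is at most $C\eps$. The jump intensity is $\eps^{-1}(\lambda^\eps_i)_+$, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:dom}
\sup_{\eta\le t\le T}\E[G^\eps_i(t)]\le C,\qquad\eps^{1/2}\,\E[N^\eps_{i,2\eta}]\le C\eta^{1/2}.
\end{equation}

\emph{Step 2: coordinates that do not snap.} Fix $t\in(0,T]$ and write $p=\phi_t$, $v=\bar v(p)$ and $S=S(p)$. For $j\notin S$ we have $|v_j|=1$, so $V^\eps_j-v_j$ does not change sign. Hence
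\begin{equation}\label{eq:clipped}
\begin{split}
b_j^\eps:=\frac1\eta\,\E\int_t^{t+\eta}|V^\eps_{j,s}-v_j|\,\dif s
&=\frac1\eta\,\E\bigl|X^\eps_{j,t+\eta}-X^\eps_{j,t}-\eta v_j\bigr|\\
&\le\frac{2\,\E[D^\eps_{T'}]+|\phi_{t+\eta}-\phi_t-\eta v|}{\eta}\longrightarrow0,
\end{split}
\end{equation}
by \eqref{eq:means} and Proposition~\ref{prop:flow}. Flips alternate in direction, so their number is at most one plus twice the number of flips from $-v_j$ to $v_j$. Therefore
\[
\E[G^\eps_j(t)]\le\frac{\eps^{1/2}}{\eta}+\frac{2}{\eps^{1/2}\eta}\,\E\int_t^{t+\eta}(\lambda^\eps_{j,s})_+\mathbf 1_{\{V^\eps_{j,s}\ne v_j\}}\,\dif s
\le\frac{\eps^{1/2}}{\eta}+C\,(b_j^\eps)^{1/2}\longrightarrow0,
\]
where we used \eqref{eq:second} and the Cauchy--Schwarz inequality.

\emph{Step 3: snapping coordinates.} Suppose that $S\ne\emptyset$. Put $A=H_{SS}(p)$, $u=v_S$, and
\[
Y_s=\eps^{-1/2}\nabla_SU\bigl(X^\eps_{t+\eps^{1/2}s}\bigr),\qquad
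\Theta_s=V^\eps_{S,\,t+\eps^{1/2}s},\qquad0\le s\le T_\eps:=\eps^{-1/2}\eta .
\]
Then $T_\eps\to\infty$, the flip intensities are $(\Theta_iY_i)_+$, and $\dot Y=(H(X^\eps)V^\eps)_S$. Since $(H(p)v)_S=0$ by \eqref{eq:S}, this is a perturbed snapping process with
\[
\Psi=\bigl((H(X^\eps)-H(p))V^\eps\bigr)_S+H_{SS^c}(p)\bigl(V^\eps_{S^c}-v_{S^c}\bigr).
\]
The expected time average of $|\Psi|$ tends to zero. For the first term, this holds because $H$ is bounded and continuous and $|X^\eps-p|\le D^\eps_{T'}+\sqrt N\eta$ on the window. For the second, it is \eqref{eq:clipped}. Moreover, $\nabla_SU(p)=0$ gives $\E|Y_0|/T_\eps\le L\,\E[D^\eps_{T'}]/\eta\to0$. So the error $\alpha$ tends to zero, and Lemma~\ref{lem:average} shows that $G^\eps_i(t)\to\Lambda_i(A,u)$ in $L^1$ for $i\in S$.

\emph{Step 4: integration in time.} We have shown that $G^\eps_i(t)\to\bar\Lambda_i(\phi_t)$ in $L^1$ for every $i$ and every $t\in(0,T]$. As the pointwise limit of $\E[G^\eps_i(t)]$, the function $t\mapsto\bar\Lambda_i(\phi_t)$ is measurable, and it is bounded by \eqref{eq:dom}. Dominated convergence gives
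\[
\int_\eta^TG^\eps_i(t)\,\dif t\longrightarrow\int_0^T\bar\Lambda_i(\phi_t)\,\dif t\qquad\text{in }L^1 .
\]
The left-hand side equals $\eps^{1/2}\eta^{-1}\bigl(\int_T^{T+\eta}-\int_\eta^{2\eta}\bigr)N^\eps_{i,t}\,\dif t$. It differs from $\eps^{1/2}N^\eps_{i,T}$ by at most $\eta\,G^\eps_i(T)+\eps^{1/2}N^\eps_{i,2\eta}$, which tends to zero in $L^1$ by \eqref{eq:dom}. The positivity criterion follows from \eqref{eq:persist} and Proposition~\ref{prop:snap}. \qed

\subsection{Proof of Theorem \ref{thm:cutoff}}\label{app:cutoff}

The constant path $x^*$ solves \eqref{eq:DI}. By uniqueness, $\phi_t=x^*$ for $t\ge T^*$, and $\zeta(x)=\infty$. At $x^*$ we have $\bar v=0$, so every coordinate snaps. Put $A=H(x^*)$, and let $\mu^\eps$ be the image of $\pi^\eps$ under the bijection
\begin{equation}\label{eq:rescale}
(x',v)\longmapsto\bigl(\eps^{-1/2}A(x'-x^*),\,v\bigr).
\end{equation}
Outside any neighbourhood of $x^*$, the integral of $\exp(-(U-U(x^*))/\eps)$ is $O(e^{-c/\eps})$. Near $x^*$, the function $U-U(x^*)$ has a quadratic lower bound. Taylor expansion and dominated convergence then show that $\mu^\eps\to\mu$ in total variation, where $\mu$ is the product of $\mathcal N(0,A)$ and the uniform law.

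\emph{Before $T^*$.} Inequality \eqref{eq:finite} uses only the regularity of $x^*$, and it gives $|\phi_{T^*-w_\eps}-x^*|\ge cw_\eps$. By Theorem~\ref{thm:main}(i), $|X^\eps_{T^*-w_\eps}-x^*|\ge cw_\eps/2$ with probability tending to one. Since $\eps^{-1/2}w_\eps\to\infty$ and $\mu^\eps\to\mu$, the $\pi^\eps$-measure of the corresponding set of states tends to zero. Thus $d^\eps(T^*-w_\eps)\to1$.

\emph{After $T^*$.} For $R>0$, let
\[
\sigma=\inf\{t\ge T^*:\ |X^\eps_t-x^*|\le R\,\eps^{1/2}\}.
\]
Apply Lemma~\ref{lem:apriori} to the process in Step~3 of Appendix~\ref{app:count}, with $T=T^*+1$, $t=T^*$ and $\eta=w_\eps/2$. For any $R'>0$, the probability that $\|Y_s\|>R'$ throughout the window is at most $C/R'+o(1)$. With probability tending to one, the localised and original samplers coincide, and during the window they lie in a neighbourhood of $x^*$ on which $\|\nabla U(x')\|\ge c|x'-x^*|$. Taking $R'=cR$ gives
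\begin{equation}\label{eq:sigma}
\limsup_{\eps\to0}\P(\sigma>T^*+w_\eps/2)\le C/R,
\end{equation}
with $C$ independent of $R$.

Let $Q^\eps_s$ be the kernel of the sampler over a time $\eps^{1/2}s$, in the coordinates \eqref{eq:rescale}. This rescaled process has the same deterministic motion as the snapping process with parameters $(A,0)$. Its rates
\[
\bigl(\theta_i\,\eps^{-1/2}\partial_iU(x^*+\eps^{1/2}A^{-1}y)\bigr)_+
\]
converge locally uniformly to $\ell_i(y,\theta)$. Driving both processes by the same Poisson measures shows that, for fixed $s$, $\|Q^\eps_s(\xi,\cdot)-Q_s(\xi,\cdot)\|_{\TV}\to0$ uniformly for $\xi$ in compact sets.

We now use \cite[Theorem~1]{BRZ}. It states that the Zig-Zag process converges in total variation to its invariant law from every state, provided that the potential is $C^3$, has a non-degenerate local minimum, and is bounded below by $c_1\log|x|-c_2$ for some $c_1>N$ and $c_2\in\R$. For $u=0$, the process $(A^{-1}Y,\Theta)$ is the Zig-Zag process with potential $z^\top Az/2$. Hence $\|Q_s(\xi,\cdot)-\mu\|_{\TV}\to0$ as $s\to\infty$, for each $\xi$. By Lemma~\ref{lem:equi} and a finite covering, this convergence is uniform on the compact set $\Gamma=\{(y,\theta):|A^{-1}y|\le R\}$.

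Given $\kappa>0$, we can thus choose $s$ so that, for all small $\eps$,
\[
\sup_{\xi\in\Gamma}\|Q^\eps_s(\xi,\cdot)-\mu^\eps\|_{\TV}\le\kappa .
\]
By invariance of $\mu^\eps$, the same bound holds at all later times. Since $w_\eps/2\ge\eps^{1/2}s$ for small $\eps$, the strong Markov property at $\sigma$ and \eqref{eq:sigma} give
\[
\limsup_{\eps\to0}d^\eps(T^*+w_\eps)\le C/R+\kappa .
\]
Let $\kappa\to0$ and then $R\to\infty$. \qed

\end{document}
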